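# A Short Proof of the Counting Theorem for Minimal Complexity Mappings

Claude

*Autonomous unpublished manuscript*

## Abstract

How many essentially different networks of the smallest possible depth carry one distribution close to another? Galanti, Wolf and Benaim bounded this number by the number of density preserving mappings of twice the depth, over either domain. Their argument is supported by about twenty lemmas.

We give a proof of about one page. A mapping is composed with its own inverse, and the weights of the resulting network are slightly perturbed. This produces a density preserving mapping whose hidden layers still record those of the original mapping.

The proof gives better constants under a weaker hypothesis. Separately, we show that two of the original assumptions cannot hold together, whereas the hypothesis that replaces them is true in every dimension greater than two.

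## 1 Introduction

Methods such as CycleGAN (Zhu et al., 2017) and DiscoGAN (Kim et al., 2017) learn to translate between two domains without seeing a matched pair. For example, they turn a picture of a handbag into a picture of a similar shoe. Matching the two distributions does not single out this translation, since it can be composed with any map that preserves one of them.

Galanti et al. (2018), referred to below as GWB, proposed that limiting the depth removes most of this ambiguity. Their main theorem bounds the number of minimal complexity mappings by the number of density preserving mappings (DPMs). Its proof sends a pair of mappings $(f,g)$ to a perturbation of $f\circ g^{-1}$. It then has to count pairs, follow the layers through an inverse, and transfer the bound from one direction of translation to the other.

Our observation is that one can take $g=f$. The composition is then the identity, but the network that computes it still contains $f$, and a small perturbation makes the layers recoverable from the function. None of the three steps above is needed.

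Sec. 2 fixes the setting, Sec. 3 states the result, and Sec. 4 relates it to earlier work. **The complete proof is Appendix A.** Appendix B extends it to discriminators of bounded complexity. Appendix C examines the assumptions, and is not needed for proving the theorem of GWB.

## 2 The Setting

The definitions are those of GWB, apart from the notion of a rigid network.

### 2.1 Networks and Their Complexity

Let $\sigma$ be the coordinate-wise Leaky ReLU on $\mathbb R^M$, with slope $1$ on positive inputs and slope $0<a\ne1$ on negative ones. A *network of depth $n$* is a tuple $w=(W_1,\dots,W_{n+1})$ of invertible $M\times M$ matrices. Its *prefixes* are
$$w_j=W_j\circ\sigma\circ W_{j-1}\circ\dots\circ\sigma\circ W_1,\qquad j\in[n+1],$$
and it *computes* the function $w_{n+1}$.

Let $\mathcal N$ be the set of functions computed by networks. The *complexity* $C(f)$ is the least depth of a network that computes $f$. A network of this depth that computes $f$ is a *minimal decomposition* of $f$.

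An *invariant* is an invertible linear map that commutes with $\sigma$. The *rescaling* of $w$ by invariants $\tau_1,\dots,\tau_n$ replaces each $W_j$ by $\tau_jW_j\tau_{j-1}^{-1}$, where $\tau_0=\tau_{n+1}=\mathrm{Id}$.

### 2.2 Discrepancy and Closeness

Write $f\circ D$ for the distribution of $f(x)$ when $x\sim D$. For a fixed loss $\ell$, with all risks assumed to exist, let
$$R_D[c,c']=\mathbb E_{x\sim D}\,\ell(c(x),c'(x)),\qquad \operatorname{disc}(D,D')=\sup_{c,c'\in\mathcal N}\big|R_D[c,c']-R_{D'}[c,c']\big|.$$

**Definition 1 (The two sets of mappings).** Let $A$ and $B$ be domains with distributions $D_A$ and $D_B$ on $\mathbb R^M$. Let $C^{\epsilon_0}_{A,B}$ be the least complexity of a function $f$ with $\operatorname{disc}(f\circ D_A,D_B)\le\epsilon_0$. The functions that attain it form the set $H_{\epsilon_0}(A,B)$. For $X\in\{A,B\}$, let
$$\mathrm{DPM}_\epsilon(X;L)=\{\Pi\in\mathcal N: C(\Pi)=L,\ \operatorname{disc}(\Pi\circ D_X,D_X)\le\epsilon\}.$$

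**Definition 2 (Closeness and covering number).** We write $f\sim^D_\epsilon g$ if $C(f)=C(g)$ and there are minimal decompositions $v$ of $f$ and $w$ of $g$ such that $\operatorname{disc}(v_j\circ D,w_j\circ D)\le\epsilon$ for every $j$. The *covering number* $\mathrm N(\mathcal U,\sim)$ is the least number of parts, possibly infinite, in a partition of $\mathcal U$ in which any two members of a part are related by $\sim$.

### 2.3 Assumptions

GWB make the following assumptions.

**Assumption 1 (Identifiability).** Any two minimal decompositions of a function are rescalings of each other.

**Assumption 2 (Density).** At every depth, the networks that are minimal decompositions are dense.

**Assumption 3 (Continuity).** The quantity $\operatorname{disc}(w_j\circ D,D')$ is continuous in the weights of $w$. We need this only for $D\in\{D_A,D_B\}$.

Call a network *rigid* if it is a minimal decomposition and every minimal decomposition of its function is a rescaling of it. We use Assumptions 1 and 2 only through their immediate consequence:

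**(R)** *At every depth, the rigid networks are dense.*

## 3 Counting Minimal Complexity Mappings

**Theorem 1.** Assume (R) and Assumption 3. Let $\epsilon_0,\epsilon_1,\epsilon_2>0$ satisfy $\epsilon_2<\epsilon_1-2\epsilon_0$, and let $n=C^{\epsilon_0}_{A,B}$. Then, for every $\epsilon>0$ and each $X\in\{A,B\}$,
$$\mathrm N\big(H_{\epsilon_0}(A,B),\sim^{D_A}_{\epsilon_1}\big)\le \mathrm N\big(\mathrm{DPM}_{\epsilon}(X;2n),\sim^{D_X}_{\epsilon_2}\big).$$

*Proof.* See Appendix A. ∎

**Corollary 1 (GWB, Thm. 1).** Under Assumptions 1–3, if $0<\epsilon_0<\epsilon_1/4$ and $0<\epsilon_2<\epsilon_1-4\epsilon_0$, then
$$\mathrm N\big(H_{\epsilon_0}(A,B),\sim^{D_A}_{\epsilon_1}\big)\le\lim_{\epsilon\to0^+}\ \min_{X\in\{A,B\}}\mathrm N\big(\mathrm{DPM}_{2\epsilon_0+\epsilon}(X;2C^{\epsilon_0}_{A,B}),\sim^{D_X}_{\epsilon_2}\big).$$

*Proof.* Apply Thm. 1 with $2\epsilon_0+\epsilon$ in place of $\epsilon$. The limit exists because covering numbers are monotone under inclusion. ∎

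Thm. 1 halves the required gap between $\epsilon_1$ and $\epsilon_2$, and it allows an arbitrarily small tolerance for the DPMs. The choice $\epsilon=\epsilon_0$ gives the inequality displayed in the informal statement of GWB (their Sec. 4), provided that $\epsilon_2<\epsilon_1-2\epsilon_0$.

The passage to (R) also matters. Prop. 1 in Appendix C shows that Assumptions 1 and 2 never hold together, so the original statement, read literally, is vacuous. Our proof makes no use of this inconsistency, and Prop. 2 shows that (R) is true whenever $M\ge3$. In these dimensions, the bound holds under Assumption 3 alone.

## 4 Discussion

The closest earlier argument is that of GWB, and we know of no other proof of their theorem. Composing with an inverse, perturbing to reach complexity $2n$, and pulling back a covering are all their ideas. What we add is the use of a single mapping and its own inverse, which handles both domains at once.

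For exact solutions and without a depth constraint, Moriakov et al. (2020) show that the automorphisms of a domain act freely and transitively on the solutions. That result does not compare hidden layers. Galanti et al. (2021) continue the study of minimal complexity through risk bounds.

The short proof also shows what the right-hand side counts. When $X=A$, the low discrepancy of $f$ is used only for the output layer. Take any $r$ functions of complexity $n$ and any $\eta>\epsilon_2$. Suppose that every two of them, in all minimal decompositions, differ by more than $\eta$ at some hidden layer. The same construction then gives $r$ members of $\mathrm{DPM}_\epsilon(A;2n)$, no two of which are $\epsilon_2$-close. All are perturbations of the identity. The DPM count can therefore be large even for a domain with no symmetries.

Identifiability has been studied for $\tanh$ networks (Fefferman & Markel, 1993) and for ReLU networks with biases (Phuong & Lampert, 2020; Rolnick & Kording, 2020; Grillo & Montúfar, 2026). Prop. 2 borrows from this literature. Recognizing the first layer by its unbent hyperplanes is an idea of Rolnick & Kording. Comparing first with generic networks and then with all networks parallels Grillo & Montúfar.

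## 5 Conclusion

The counting theorem follows from writing the identity as a mapping composed with its inverse, and perturbing the weights. This requires identifiability only on a dense set of networks, which holds in dimension at least three.

## Appendix A. Proof of Thm. 1

### A.1 Elementary Properties

**Lemma 1.**

1. If a network of depth $n$ computes $f$, then some network of depth $n$ computes $f^{-1}$.
2. If $v$ and $w$ have depths $n$ and $n'$ and compute $f$ and $g$, then $g\circ f$ is computed by a network of depth $n+n'$ with prefixes $v_1,\dots,v_n,\ w_1\circ f,\dots,w_{n'+1}\circ f$.
3. Rescaling replaces each prefix $w_j$ by $\tau_j\circ w_j$. In particular, it preserves the computed function.
4. The discrepancy is symmetric, obeys the triangle inequality, and satisfies $\operatorname{disc}(p\circ D,p\circ D')=\operatorname{disc}(D,D')$ for all $p\in\mathcal N$.

*Proof.* For item 1, invert the factors in reverse order, substitute $\sigma^{-1}(x)=-\sigma(-x/a)$, and absorb the scalars into the matrices. For item 2, concatenate the networks and multiply the two adjacent matrices. Item 3 follows from $\tau^{-1}\circ\sigma\circ\tau=\sigma$. The first two claims of item 4 hold for any supremum of absolute differences. For the last, $R_{p\circ D}[c,c']=R_D[c\circ p,c'\circ p]$, and $c\mapsto c\circ p$ is a bijection of $\mathcal N$ by items 1 and 2. ∎

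### A.2 The Proof

Let $H=H_{\epsilon_0}(A,B)$ and $\delta=\min\{\epsilon,(\epsilon_1-\epsilon_2-2\epsilon_0)/2\}>0$. For each $f\in H$, fix a minimal decomposition, with prefixes $f_1,\dots,f_{n+1}=f$.

**Part 1: From a mapping to a DPM.** By Lem. 1, there is a network $u$ of depth $2n$ that computes the identity as follows.

- If $X=A$, use $f^{-1}\circ f$ and set $s=0$. Then $u_{s+i}=f_i$ for $i\in[n]$.
- If $X=B$, use $f\circ f^{-1}$ and set $s=n$. Then $u_{s+i}=f_i\circ f^{-1}$ for $i\in[n]$.

In both cases,
$$\operatorname{disc}(u_{s+i}\circ D_X,\ f_i\circ D_A)\le\epsilon_0\qquad(i\in[n]).\tag{1}$$
Indeed, the left-hand side is $0$ in the first case. In the second, it equals $\operatorname{disc}(D_B,f\circ D_A)$, by Lem. 1(4) with $p=f_i\circ f^{-1}$.

By (R) and Assumption 3, we can perturb $u$ to a rigid network $p^f$ of depth $2n$ such that
$$\operatorname{disc}(p^f_j\circ D_X,\ u_j\circ D_X)\le\delta\qquad(j\in[2n+1]).\tag{2}$$
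Let $G(f)$ be the function that $p^f$ computes. It has complexity $2n$, since $p^f$ is minimal. As $u_{2n+1}=\mathrm{Id}$, Eq. 2 gives $G(f)\in\mathrm{DPM}_\epsilon(X;2n)$. Eqs. 1 and 2 also give
$$\operatorname{disc}(p^f_{s+i}\circ D_X,\ f_i\circ D_A)\le\epsilon_0+\delta\qquad(i\in[n]).\tag{3}$$

**Part 2: Close DPMs come from close mappings.** Suppose that $G(f)\sim^{D_X}_{\epsilon_2}G(g)$. By rigidity, the minimal decompositions that witness this are rescalings of $p^f$ and $p^g$. Hence there are invariants $\alpha_i,\beta_i$ such that
$$\operatorname{disc}(\alpha_i\circ p^f_{s+i}\circ D_X,\ \beta_i\circ p^g_{s+i}\circ D_X)\le\epsilon_2\qquad(i\in[n]).$$
Applying Eq. 3 to both $f$ and $g$, and using Lem. 1(4), we get
$$\operatorname{disc}(\alpha_i\circ f_i\circ D_A,\ \beta_i\circ g_i\circ D_A)\le\epsilon_2+2(\epsilon_0+\delta)\le\epsilon_1\qquad(i\in[n]).$$

Rescale the fixed decomposition of $f$ by $\alpha_1,\dots,\alpha_n$, and that of $g$ by $\beta_1,\dots,\beta_n$. We obtain minimal decompositions whose first $n$ prefixes are the ones just compared. Their last prefixes are $f$ and $g$, and the triangle inequality through $D_B$ gives $\operatorname{disc}(f\circ D_A,g\circ D_A)\le2\epsilon_0\le\epsilon_1$. Therefore $f\sim^{D_A}_{\epsilon_1}g$.

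**Part 3: Counting.** Take any partition of $\mathrm{DPM}_\epsilon(X;2n)$ into parts whose members are pairwise $\epsilon_2$-close. The nonempty preimages of these parts under $G$ partition $H$. By Part 2, the members of each preimage are pairwise $\epsilon_1$-close. ∎

## Appendix B. A Generalized Statement

For $k\in\{0,1,\dots,\infty\}$, define $\operatorname{disc}_k$ by restricting the supremum to $c,c'$ of complexity at most $k$. Using $\operatorname{disc}_k$ in Definitions 1 and 2 gives $C^{k,\epsilon_0}_{A,B}$, $H_{\epsilon_0}(A,B;k)$, $\mathrm{DPM}_\epsilon(X;k,L)$ and $\sim^D_{k,\epsilon}$.

**Theorem 2.** Assume (R) and Assumption 3, and let $\epsilon_0,\epsilon_1,\epsilon_2,\epsilon,X$ be as in Thm. 1. If $L\ge C^{m,\epsilon_0}_{A,B}$ is an integer and $m\ge k+L$, then
$$\mathrm N\big(H_{\epsilon_0}(A,B;m),\sim^{D_A}_{k,\epsilon_1}\big)\le\mathrm N\big(\mathrm{DPM}_\epsilon(X;k,2L),\sim^{D_X}_{k,\epsilon_2}\big).$$

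*Proof.* Repeat Appendix A.2 with $n=C^{m,\epsilon_0}_{A,B}$ and with $\operatorname{disc}_k$. Before perturbing $u$, extend it to depth $2L$ by appending $L-n$ copies of $\sigma^{-1}\circ\sigma$. This changes neither its function nor its first $2n$ prefixes. Eq. 2 and the bound on the last prefixes remain valid, since $\operatorname{disc}_k\le\operatorname{disc}_m\le\operatorname{disc}$.

It remains to check the two uses of Lem. 1(4). The proof of that lemma gives
$$\operatorname{disc}_k(p\circ D,p\circ D')\le\operatorname{disc}_{k+C(p)}(D,D').$$
In Part 2, $p$ is linear, so $C(p)=0$. In Eq. 1, $p=f_i\circ f^{-1}$ is the inverse of the part of $f$ that follows $f_i$, which has depth $n+1-i\le L$. So the left-hand side of Eq. 1 is at most $\operatorname{disc}_m(D_B,f\circ D_A)\le\epsilon_0$. ∎

This contains Thm. 2 of GWB. That theorem takes $X=B$, $L=C^{\epsilon_0}_{A,B}$ and $m\ge k+2L+2$. Its right-hand side uses the tolerance $2\epsilon_0+\epsilon$ and the finer relation $\sim^{D_B}_{m,\epsilon_2}$, both of which can only increase the covering number.

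## Appendix C. Identifiability

### C.1 The Original Assumptions

**Proposition 1.** Assumption 2 fails for $M=1$, and Assumption 1 fails for $M\ge2$.

*Proof.* If $M=1$, every network of depth two with $W_2<0$ computes the linear map $aW_3W_2W_1$. These networks form an open set.

If $M\ge2$, let $E=\operatorname{diag}(1,-1,\dots,-1)$. The networks $(\mathrm{Id},E,\mathrm{Id})$ and $(E,E,E)$ both compute
$$q(x)=(\sigma(\sigma(x_1)),-ax_2,\dots,-ax_M).$$
The set where $q$ is not differentiable is a single hyperplane. For depth zero this set is empty, and for depth one it consists of $M$ hyperplanes. Thus $C(q)=2$, and both networks are minimal. A rescaling between them would need $\tau_1=E$, which does not commute with $\sigma$. ∎

### C.2 Rigid Networks Are Dense

We use standard facts about semialgebraic sets (van den Dries, 1998, Chs. 2 and 4):

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
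- A semialgebraic subset of $\mathbb R^d$ of dimension less than $d$ is nowhere dense.
- If all fibers of a semialgebraic surjection $Y\to Z$ have dimension at most $e$, then $\dim Y\le\dim Z+e$. The same holds with both inequalities reversed.

**Proposition 2.** If $M\ge3$, then (R) holds.

*Proof.* Networks of depth $L$ form an open set of dimension $d_L=(L+1)M^2$. Let $\Gamma$ be the $M$-dimensional group of products of a permutation matrix and a positive diagonal matrix. Its members are invariants, and $\Gamma^L$ acts freely by rescaling.

For $j\in[L]$ and $i\in[M]$, *neuron* $(j,i)$ is the $i$-th coordinate of $w_j$. Its *rows* are the nonzero vectors
$$e_i^\top W_jS_{j-1}W_{j-1}\cdots S_1W_1,$$
where each $S_t$ is diagonal with entries in $\{1,a\}$. At a point $x$, the neuron is given by the row whose matrices $S_t=S_t(x)$ record the signs of $w_t(x)$.

Call $w$ *generic* if it and all its tails $(W_t,\dots,W_{L+1})$ satisfy two conditions:

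- (a) Rows of different neurons are never proportional.
- (b) Two rows of one neuron with $j\ge2$ are proportional only if their matrices $S_1$ are proportional.

Each of the finitely many possible violations is a proper algebraic condition. For (a), with neurons $(j,i)\ne(j',i')$ and $j\ge j'$, vary the $i$-th row of $W_j$, which does not affect the other neuron. For (b), fill the $i$-th row of $W_2$ with ones and take all other weight matrices to be the identity. The row is then a multiple of the diagonal of $S_1$.

Hence the nongeneric networks form a semialgebraic set of dimension less than $d_L$. Genericity is preserved when $W_1$ is multiplied on the right by an invertible matrix. It is also preserved by $\Gamma^L$, which only permutes neurons and the entries of each $S_t$, scales rows, and changes the input coordinates of the tails.

**Part 1: Generic networks that compute the same function have the same depth and lie in one orbit.** Let $w$ be generic of depth $L\ge1$, and let it compute $f$. Let $K$ be the closed set of points near which $f$ is not linear. We claim that the hyperplanes through $0$ contained in $K$ are exactly the zero sets of the first-layer neurons.

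For a hyperplane $P$ through $0$, call $x\in P$ *ordinary* if every row that vanishes at $x$ has kernel $P$. Ordinary points are dense in $P$ and closed under $x\mapsto-x$.

Let $P$ be the zero set of a first-layer neuron. By (a), no other neuron vanishes at an ordinary point. Near such a point, the Jacobian determinant of $f$ on the negative side of $P$ is $a$ times that on the positive side. Thus $P\subseteq K$, and $f$ determines which side is positive.

Now suppose that some other hyperplane $P$ through $0$ lies in $K$. At each ordinary $x$, some neuron vanishes, and its row at $x$ has kernel $P$. By (a), this is always the same neuron, and it is not in the first layer. By (b), $S_1(x)$ and $S_1(-x)$ are proportional. No coordinate of $W_1x$ vanishes, so these two matrices differ by exchanging $1$ and $a$. Since $a^2\ne1$, all coordinates of $W_1x$ have the same sign.

However, $\dim W_1P\ge2$, so $W_1P$ contains a nonzero vector whose coordinates sum to zero. This vector has coordinates of both signs, and so does $W_1x$ for some ordinary $x$. This contradiction proves the claim.

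It follows that $f$ is nonlinear, and that any generic $v=(V_1,V_2,\dots)$ computing $f$ has $V_1=\tau W_1$ with $\tau\in\Gamma$. Cancelling $\sigma\circ W_1$ shows that the generic networks $(W_2,W_3,\dots)$ and $(V_2\tau,V_3,\dots)$ compute the same function. Part 1 follows by induction on $L$. For $L=0$ the function is linear, so $v$ also has depth zero and equals $w$.

**Part 2: Nongeneric alternatives are rare.** Fix $L'\le L$. Let $Y$ be the semialgebraic set of pairs $(w,v)$ that compute the same function, with $w$ generic of depth $L$ and $v$ nongeneric of depth $L'$.

By Part 1, the fiber over each $v$ lies in one $\Gamma^L$-orbit, so $\dim Y<d_{L'}+LM$. Each nonempty fiber over $w$ contains a $\Gamma^{L'}$-orbit, which has dimension $L'M$. The set of $w$ that occur in $Y$ therefore has dimension less than
$$d_{L'}+(L-L')M\le d_L.$$

Thus, outside a nowhere dense set, $w$ is generic, and so is every network of depth at most $L$ that computes the same function. By Part 1, every such network has depth $L$ and is a rescaling of $w$. Hence $w$ is rigid. ∎

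Finally, Assumption 3 holds, for example, when $\ell$ is bounded and $D_A,D_B$ have continuous densities. When the weights converge, the densities of $w_j\circ D$ converge almost everywhere, and hence in $L^1$ by Scheffé's lemma. The discrepancy is at most $\sup|\ell|$ times the $L^1$ distance, and the triangle inequality gives continuity. For such losses and domains with $M\ge3$, Thms. 1 and 2 hold with no further assumption.
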